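# A Sharp Power Law for the Price of Determinism in Uncertain MDPs with Small Sets of Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

In $k$-adaptable policy synthesis, $k$ policies are prepared for an uncertain Markov decision process (UMDP), and the best one is executed once the true MDP is known. Lutz, Vos, Spaan, and Lukina solve this problem exactly for deterministic memoryless policies and leave randomized policies open. We bound how much randomization can improve on their optimum. Consider $n$ MDPs with discount factor $\gamma$ and rewards in $[0,1]$, with regret normalized to $[0,1]$. Let $D_k$ and $\rho_k$ be the minimax regrets of $k$ deterministic and $k$ randomized memoryless policies. We prove, for all $k$ and $m$, that
$$D_{mk}^{\,q}\le\frac{n^{1/m}}{1-\gamma}\,\rho_k,\qquad\text{where}\quad\frac{q^q}{(q-1)^{q-1}}=\frac1{1-\gamma}.$$
For every $\gamma$, $k$, and $m$, the ratio of the two sides tends to one along families with growing numbers of MDPs and actions. We obtain an equally sharp law for deterministic policies that can read a periodic clock. A second construction works for every fixed $n\ge2$ and uses two actions. In it, one randomized policy outperforms any $n-1$ deterministic memoryless policies by a power whose exponent has the same order as $q$ when $\gamma\to1$.

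## 1 Introduction

A decision maker often knows that the environment is one of several Markov decision processes (MDPs), and learns which one only just before acting. If policies are expensive to validate or teach, only a few can be kept ready. Lutz et al. (2026) formalize this as *$k$-adaptable policy synthesis*: choose $k$ policies so that every MDP has one with small regret. Their algorithm, KAPS, finds an optimal set of deterministic memoryless policies.

The two restrictions on policies have different reasons. Memory is excluded because it would let one policy identify the MDP and imitate many policies. Randomization is excluded mainly to keep the search finite. Lutz et al. find this second restriction mild on their benchmarks, and note that it may matter elsewhere. A small example shows how it can matter.

**Example 1 (Jammed Door).** A rescue robot must open a door. Pushing works in one MDP and pulling works in the other. A failed attempt earns nothing, and every other step earns reward 1. A deterministic memoryless policy repeats its mistake forever in one of the two MDPs. A policy that tosses a coin loses less than one unit of expected reward in both.

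Here a second deterministic policy removes the problem. Since $k$-adaptability provides extra policies anyway, one might hope that a few of them always compensate for determinism, up to a constant factor in regret.

We show that this hope fails for every discount factor, and we identify the bound that holds instead. It is a power law whose exponent $q$ is approximately $1/(e(1-\gamma))$. For instance, $q=2$ when $\gamma=3/4$, so the deterministic regret can be of the order of the square root of the randomized regret. Extra policies reduce the dependence on the number of MDPs, but leave the exponent unchanged. Giving each policy a clock, which reveals nothing about the MDP, does change the exponent, and we determine by how much.

Our contributions, all for finite UMDPs with bounded rewards, are: (i) an upper bound on the regret of $mk$ deterministic policies in terms of that of $k$ randomized policies, with or without a periodic clock (Theorem 1); (ii) a construction with growing numbers of MDPs and actions that attains this bound asymptotically, including its constant (Theorem 2); and (iii) a two-action construction in which even $n-1$ deterministic memoryless policies for $n$ MDPs leave a power-law gap (Theorem 3). The main tool is an inequality for a single Markov chain. It bounds the total discounted cost by a power of the cost paid before any state is revisited.

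## 2 Related Work

**Minimax Regret with Several Policies.** Ahmed et al. (2013) and Rigter et al. (2021) optimize the minimax regret of one policy. Lutz et al. (2026) treat $k$ deterministic policies. Engelen et al. (2026) study portfolios of randomized memoryless policies over polytopic uncertainty sets, and classify the complexity of certifying and synthesizing them. We compare the optimal values of these two policy classes. In robust optimization, finite adaptability was introduced by Bertsimas and Caramanis (2010), and Kurtz (2024) bounds the number of prepared solutions needed for optimality.

**Benefits of Randomization.** Singh et al. (1994) show that randomized memoryless policies can be arbitrarily better than deterministic ones under partial observability. Example 1 uses their mechanism. Petrik et al. (2016) show that no constant factor bounds the loss from determinism when maximizing the robust improvement over a baseline. These are the closest separations we know. They concern a single policy, whereas ours allow additional deterministic policies and come with an upper bound.

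**Rounding and Self-Avoiding Paths.** Independent sampling followed by a union bound is standard randomized rounding (Raghavan and Thompson 1987). Sampling all actions in advance preserves expected value when no decision point is visited twice, as in Kuhn (1953). The difficulty here lies in repeated visits. Our analysis removes states along a path one at a time, an idea from the theory of loop-erased walks (Lawler and Limic 2010). Our constructions use classical hyperplane coverings (see Gordon et al. 1995) and the Hadamard code. To our knowledge, the Markov chain inequality and the resulting law are new.

## 3 Preliminaries

**Uncertain MDPs.** An MDP $M=(S,A,T,r,\gamma,\mu)$ has finite state and action sets, a transition kernel $T$, rewards $r(s,a,s')\in[0,1]$, a discount factor $\gamma\in(0,1)$, and an initial distribution $\mu$. A UMDP $\mathcal M$ is a set of $n$ MDPs that share $S$, $A$, and $\gamma$. Other bounded rewards can be rescaled to $[0,1]$.

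**Policies.** A randomized memoryless policy $\sigma$ draws a fresh action from $\sigma(\cdot\mid s)$ at each visit to $s$. A deterministic *$p$-periodic* policy is a map $\pi:S\times\mathbb Z_p\to A$ that plays $\pi(s_t,t\bmod p)$ at time $t$. The case $p=1$ gives the deterministic memoryless policies.

**Regret.** Let $V(M,\pi)$ be the expected discounted return and $V^\star(M)$ its optimum. We use the normalized regret
$$\operatorname{reg}(M,\pi)=(1-\gamma)\bigl(V^\star(M)-V(M,\pi)\bigr)\in[0,1].$$
Write $V^\star(s)$ and $Q^\star(s,a)$ for the optimal value functions of $M$, and let $\Delta(s,a)=(1-\gamma)(V^\star(s)-Q^\star(s,a))\ge0$. Telescoping gives the standard identity
$$\operatorname{reg}(M,\pi)=\mathbb E_{M,\pi}\sum_{t\ge0}\gamma^t\Delta(s_t,a_t)\tag{1}$$
for every policy.

## 4 The Price of Determinism

For a UMDP $\mathcal M$, define
$$D_{k,p}=\min_{\pi_1,\dots,\pi_k}\ \max_{M\in\mathcal M}\ \min_j\operatorname{reg}(M,\pi_j),$$
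where the policies are deterministic and $p$-periodic. Write $D_k=D_{k,1}$. Up to normalization, $D_k$ is the value computed by KAPS. Running KAPS on the state space $S\times\mathbb Z_p$ computes $D_{k,p}$.

Define $\rho_k$ in the same way with randomized memoryless policies. This minimum exists by compactness. Clearly $\rho_k\le D_k$ and $D_n=0$.

> **Problem 1 (Price of Determinism).** Given $\gamma$, $n$, $k$, an overhead $m\ge1$, and a period $p\ge1$, how large can $D_{mk,p}$ be in terms of $\rho_k$?

**The Exponent.** Let $C=1/(1-\gamma^p)$, and let $q=q(\gamma,p)$ be the unique number in $(1,C)$ with
$$\frac{q^q}{(q-1)^{q-1}}\,\gamma^{(p-1)(q-1)}=C.\tag{2}$$
Appendix A.1 verifies that $q$ is well defined. Set $\beta=q\gamma^{p-1}/(q-1)$. Then (2) reads $q\beta^{q-1}=C$, so $\beta>1$.

For memoryless policies, $C$ is the effective horizon $H=1/(1-\gamma)$, and
$$H/e<q<H/e+1.$$
At the discount factor $0.999$ used by Lutz et al., $q$ lies between 367 and 369. For fixed $\gamma$, both $q$ and $C$ tend to 1 as $p\to\infty$.

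## 5 A Sharp Power Law

We first bound the deterministic regret by rounding. We then show that the bound is asymptotically attained, and describe two classes of UMDPs on which a linear bound holds.

### 5.1 Rounding Randomized Policies

A *rounding* of $\sigma$ is the random $p$-periodic policy obtained by drawing $\pi(s,j)\sim\sigma(\cdot\mid s)$ independently for all $(s,j)\in S\times\mathbb Z_p$. It behaves like $\sigma$ until a pair $(s,j)$ repeats. The following lemma controls what happens afterwards.

**Lemma 1 (Cost Before the First Repetition).** *Let $P$ be a Markov chain on a finite set $Z$ in which every cycle of positive-probability transitions has length at least $p$. Suppose that $c:Z\to[0,1]$ and $\delta:Z\to[0,\infty)$ satisfy $c=\delta+\gamma Pc$. Define*
$$y(z)=\mathbb E_z\sum_{t\ge0}\gamma^t\,\delta(z_t)\,\mathbf 1\{z_0,\dots,z_t\text{ are distinct}\}.$$
*Then $c(z)^q\le C\,y(z)$ for every $z\in Z$.*

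The lemma is independent of the number of states, and its hypothesis on cycles is vacuous for $p=1$.

**Theorem 1 (Upper Bound).** *For every UMDP with $n$ MDPs and all $k,m,p\ge1$,*
$$D_{mk,p}^{\,q}\le C\,n^{1/m}\rho_k .$$

*Proof sketch.* On average, the cost that a rounding pays before its first repetition is at most the regret of $\sigma$. Lemma 1 therefore bounds the $q$-th moment of its regret by $C\operatorname{reg}(M,\sigma)$. Draw $m$ roundings of each of the $k$ policies, and apply Markov's inequality and a union bound. Appendix A contains the full proofs of the lemma and the theorem. ∎

In particular, $\rho_k=0$ if and only if $D_k=0$. Taking $m=p=1$ also turns the output of KAPS into a lower bound for randomized policies:
$$\rho_k\ge(1-\gamma)D_k^{\,q}/n .$$

### 5.2 Sharpness

**Theorem 2 (Matching Lower Bound).** *Fix $\gamma\in(0,1)$, integers $k,m,p\ge1$ and $L\ge0$, and let $\tau=\beta^{-L}$. For every $\varepsilon>0$ there is a UMDP, with arbitrarily large $n$, such that*
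$$D_{mk,p}\ge\tau\qquad\text{and}\qquad C\,n^{1/m}\rho_k\le(1+\varepsilon)\,\tau^q .$$

*Proof sketch.* Actions are points of a finite vector space of dimension $m$. At each state of a chain, the actions in an MDP-specific hyperplane either loop back or advance towards a loss. All other actions lead to safety. Any $m$ points lie in a hyperplane, so some MDP keeps $m$ given deterministic policies on the chain. A randomized policy gets a new chance to escape after every loop. A suitable loop probability yields exactly the exponent $q$. See Appendix B. ∎

Thus each part of Theorem 1 is optimal when the others are held fixed. The constant $C$ cannot be lowered, and $n^{1/m}$ cannot be replaced by a function in $o(n^{1/m})$. Letting $L\to\infty$ shows that $q$ cannot be lowered, even if $C$ is replaced by any larger constant.

### 5.3 When the Exponent Is One

Standard facts show that the power law requires both cycles and uncertainty beyond the rewards.

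**Proposition 1 (Linear Bound).** *Suppose that either (a) all MDPs share their transition kernel and initial distribution, or (b) in every MDP, the only cycles are self-loops at absorbing states whose reward does not depend on the action. Then $D_{mk}\le n^{1/m}\rho_k$.*

*Proof.* In case (a), the discounted state-action frequencies of $\sigma$ are a convex combination of those of deterministic memoryless policies (Puterman 1994, Section 6.9). Draw $\pi$ according to this combination. In case (b), let $\pi$ be a rounding with $p=1$. Once a state repeats, all remaining terms of (1) vanish.

In both cases, $\mathbb E\operatorname{reg}(M,\pi)=\operatorname{reg}(M,\sigma)$ for every $M\in\mathcal M$. The last paragraph of Appendix A.4 then applies with $q$ and $C$ replaced by 1. ∎

Case (a) includes the Maintenance benchmark of Lutz et al.

## 6 Additional Policies Do Not Close the Gap

Theorem 2 uses many MDPs and many actions. We now show that a power-law gap remains with any fixed number of MDPs, two actions, and the largest nontrivial budget. In this section $p=1$. Define
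$$\kappa=\frac{\gamma}{2-\gamma},\qquad q_0=1+\frac{\ln\bigl(1-\gamma^2/(4-\gamma)^2\bigr)}{2\ln\kappa}>1 .$$

**Theorem 3 (Gap with $n-1$ Policies).** *For every $\gamma\in(0,1)$, $n\ge2$, and $L\ge1$, there is a UMDP with $n$ MDPs, two actions, and at most $n(L+1)(L+2)$ states such that*
$$\tfrac14\kappa^L\le D_{n-1}\le D_1\le\kappa^L\qquad\text{and}\qquad\rho_1\le\kappa^{q_0L}.$$
*Under every action, every non-absorbing state is left with probability at least $1/2$.*

*Proof sketch.* At each of $L$ stages one action is fast and the other may need to be repeated. A loss occurs unless most stages are completed by the fast action. Fresh coin tosses favor the fast action, whichever it is. A deterministic policy must make the same choices in two MDPs that disagree about which action is fast. See Appendix C. ∎

For example, take $\gamma=0.999$ and $L=300$. Any $n-1$ deterministic policies then have worst-case regret above $0.13$, while one coin-tossing policy has regret below $2\cdot10^{-8}$. In contrast to Example 1, no policy gets stuck at a state where it has a choice.

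Letting $L\to\infty$ shows that a bound of the form $D_{n-1}^{\,q'}\le c(n,\gamma)\rho_1$ requires $q'\ge q_0$. Hence no constant-factor guarantee exists for any discount factor. As $\gamma\to1$, we have $q_0\sim\frac14\ln(9/8)\,H$, so $q/q_0$ tends to a constant below 13.

Together, the bounds show that the number of policies needed jumps from at most logarithmic to the maximum possible.

**Corollary 1 (Number of Policies).** *Let $n\ge2$ and $0<\tau<\kappa/4$. Let $K$ be the least integer such that every UMDP with $n$ MDPs, discount factor $\gamma$, and $\rho_1\le\rho$ satisfies $D_K\le\tau$.*

1. *If $\rho\le(1-\gamma)\tau^q/2$, then $K\le\lceil\log_2n\rceil$.*
2. *If $\rho\ge(4\tau/\kappa)^{q_0}$, then $K=n$.*

*Proof.* For the first claim, apply Theorem 1 with $k=1$ and $m=\lceil\log_2n\rceil$, so that $n^{1/m}\le2$. For the second, take the largest $L\ge1$ with $\kappa^L>4\tau$. Then $\kappa^L\le4\tau/\kappa$, and Theorem 3 gives a UMDP with $\rho_1\le\rho$ and $D_{n-1}>\tau$. Finally, $D_n=0$ always holds. ∎

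For fixed $\tau<1/4$ and $\gamma\to1$, both thresholds have the form $e^{-\Theta(H)}$. In the worst case, a randomized policy must therefore have regret exponentially small in the horizon before fewer than $n$ deterministic policies are guaranteed to reach the target $\tau$.

## 7 Conclusion and Outlook

We bounded how far randomization can improve on the optimum computed by KAPS. The bound is a power law, and its exponent, its constant, and its dependence on the number of MDPs are jointly sharp. Additional deterministic policies cannot make it linear unless every MDP receives its own. A periodic clock lowers the exponent, although no finite period lowers it to one. These are worst-case results, and they are consistent with the small regrets observed on benchmarks.

One question remains open. If the constant may depend arbitrarily on $n$, our results place the best exponent for memoryless policies between $q_0$ and $q$. This determines its order as $\gamma\to1$, but not its exact value.

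## A Proof of Theorem 1

Throughout Appendices A and B, write $\Gamma=\gamma^p$ and $\lambda=1-\Gamma=1/C$.

### A.1 The Exponent

The logarithm of the left side of (2) is
$$g(q)=q\ln q-(q-1)\ln(q-1)+(p-1)(q-1)\ln\gamma .$$
It is strictly concave, with $g(1^+)=0<\ln C$. Since $C/(C-1)=\gamma^{-p}$,
$$g(C)=\ln C+(C-1)\ln(1/\gamma)>\ln C.$$
Thus (2) has exactly one solution in $(1,C)$.

For $p=1$, equation (2) says that
$$H=q\Bigl(1+\frac1{q-1}\Bigr)^{q-1}=(q-1)\Bigl(1+\frac1{q-1}\Bigr)^{q}.$$
The first expression is below $eq$, and the second is above $e(q-1)$. This gives the bounds in Section 4.

### A.2 A Potential Function

For $x,w\ge0$, define
$$\varphi(x,w)=\max_{0\le t\le\beta}\bigl(q\,t^{q-1}x-(q-1)\,t^qw\bigr).$$
The derivative in $t$ has the sign of $x-tw$. Using $q\beta^{q-1}=C$ and $(q-1)\beta^q=C\gamma^{p-1}$, we obtain
$$\varphi(x,w)=\begin{cases}x^q/w^{q-1}&\text{if }x\le\beta w,\\ C(x-\gamma^{p-1}w)&\text{if }x\ge\beta w,\end{cases}$$
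with $\varphi(0,0)=0$. In particular, $\varphi(w,w)=w$. As a maximum of linear forms, $\varphi$ has the following properties:

- **(P1)** It is convex, positively homogeneous, nondecreasing in $x$, and nonincreasing in $w$.
- **(P2)** $\varphi(x+a,w)\le\varphi(x,w)+Ca$ for $a\ge0$.
- **(P3)** $\varphi(x,w)\ge C(x-\gamma^{p-1}w)$.

**Lemma 2 (One Step).** *Let $0<u\le1$ and $0\le W\le u$, and suppose that*
$$F:=\gamma\bigl(W-(1-u)\lambda/\Gamma\bigr)\ge0 .$$
*If $X\ge0$ and $\varphi(X,F)<1$, then $\varphi(X,W)\le u\,\varphi(X,F)$.*

*Proof.* Let $x_1=\Gamma W+\lambda u$. By (P3), every $x\ge0$ satisfies
$$\varphi(x,F)\ge C\bigl(x-\Gamma W+(1-u)\lambda\bigr)=1+C(x-x_1).\tag{3}$$
Hence $X<x_1$. It therefore suffices to prove
$$\varphi(x,W)\le u\,\varphi(x,F)\qquad\text{for }0\le x\le x_1.\tag{4}$$

First suppose that $x\le\beta F$. If $F=0$, then $x=0$ and both sides vanish. Otherwise $0<F\le W$, so both sides are given by the power formula, and it suffices to show $(F/W)^{q-1}\le u$. Since $W\le u$,
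$$0<\frac FW\le\gamma\Bigl(1-\frac{(1-u)\lambda}{\Gamma u}\Bigr)=\frac{\gamma^{1-p}(u-\lambda)}{u}.$$
The number $u$ is the average of $q\lambda$ and $q(u-\lambda)/(q-1)$ with weights $1/q$ and $(q-1)/q$. The weighted AM–GM inequality and (2) give
$$u^q\ge\lambda\,\frac{q^q}{(q-1)^{q-1}}\,(u-\lambda)^{q-1}=\bigl(\gamma^{1-p}(u-\lambda)\bigr)^{q-1}.$$
Thus $(F/W)^{q-1}\le u^q/u^{q-1}=u$.

Next suppose that $x=x_1$. We have $x_1-W=\lambda(u-W)\ge0$. By (P2) and (3),
$$\varphi(x_1,W)\le W+(u-W)=u\le u\,\varphi(x_1,F).$$

Finally, suppose that $\beta F<x<x_1$. On $[\beta F,x_1]$, the left side of (4) is convex and the right side is affine. The inequality holds at both endpoints, so it holds between them. ∎

### A.3 Proof of Lemma 1

In this proof, a *path* is a sequence $\eta=(z_0,\dots,z_i)$ of distinct states joined by positive-probability transitions. Define recursively
$$Y(\eta)=\delta(z_i)+\gamma\sum_{z\notin\eta}P(z_i,z)\,Y(\eta z),$$
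where the sum runs over successors of $z_i$. For a path consisting of one state, $Y((z_0))=y(z_0)$.

For $d\ge1$, let $b_d=\gamma^{-\max(p-d,0)}$. Then
$$b_1=\gamma/\Gamma,\qquad b_{d+1}\ge\gamma b_d,\qquad b_d=1\ \text{ for }d\ge p.$$

A *certificate* for $\eta$ consists of nonnegative numbers $x,w,h_0,\dots,h_{i-1}$ such that

- **(a)** $c(z_i)\le x+\sum_{j<i}h_j\,c(z_j)$;
- **(b)** $w+\sum_{j<i}b_{i-j}h_j=1$;
- **(c)** $\varphi(x,w)\le C\,Y(\eta)$.

Informally, $h_j$ is the discounted weight of returning to $z_j$, and $x$ bounds the cost incurred before any such return.

It suffices to show that every path has a certificate. Indeed, for $i=0$ a certificate has $w=1$ and $c(z_0)\le x$, and so
$$c(z_0)^q=\varphi(c(z_0),1)\le\varphi(x,1)\le C\,y(z_0).$$

We use induction on the number of states outside $\eta$. To each successor $z$ of $z_i$, assign numbers $x^z,w^z,h^z_0,\dots,h^z_i$ as follows.

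- If $z\notin\eta$, take a certificate for $\eta z$. This case does not occur when $\eta$ contains all states.
- If $z=z_j$, set $h^z_j=1$ and all the other numbers to 0. The transition to $z_j$ closes a cycle of length $i+1-j\ge p$, so $b_{i+1-j}=1$.

In both cases,
$$c(z)\le x^z+\sum_{j\le i}h^z_j\,c(z_j),\qquad w^z+\sum_{j\le i}b_{i+1-j}h^z_j=1.$$
Now average over the successors:
$$X=\delta(z_i)+\gamma\sum_zP(z_i,z)x^z,\qquad f=\gamma\sum_zP(z_i,z)w^z,\qquad g_j=\gamma\sum_zP(z_i,z)h^z_j .$$
Since $c=\delta+\gamma Pc$, we obtain
$$c(z_i)\le X+\sum_{j\le i}g_j\,c(z_j),\qquad f+\sum_{j\le i}b_{i+1-j}g_j=\gamma.\tag{5}$$
By (P1), (P2), and $\varphi(0,0)=0$,
$$\varphi(X,f)\le C\delta(z_i)+\gamma\sum_zP(z_i,z)\,\varphi(x^z,w^z)\le C\,Y(\eta).\tag{6}$$

It remains to eliminate the returns to $z_i$. Set
$$u=1-g_i,\qquad W=u-\sum_{j<i}b_{i-j}g_j\le u .$$
The equality in (5) gives $b_1g_i\le\gamma$. Hence $g_i\le\Gamma$ and $0<u\le1$. The same equality, together with $b_{d+1}\ge\gamma b_d$, gives
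$$0\le f\le\gamma-\frac\gamma\Gamma(1-u)-\gamma(u-W)=\gamma\Bigl(W-\frac{(1-u)\lambda}{\Gamma}\Bigr)=:F.$$
In particular $W\ge0$. By (6) and monotonicity, $\varphi(X,F)\le C\,Y(\eta)$. There are two cases.

If $\varphi(X,F)\ge1$, take $x=w=1$ and all $h_j=0$. This is a certificate because $c\le1$ and $\varphi(1,1)=1$.

Otherwise, take $x=X/u$, $w=W/u$, and $h_j=g_j/u$ for $j<i$. Condition (a) follows by rearranging the inequality in (5). Condition (b) is the definition of $W$. For (c), homogeneity and Lemma 2 give
$$\varphi(x,w)=\varphi(X,W)/u\le\varphi(X,F)\le C\,Y(\eta).$$
This completes the induction. ∎

### A.4 From the Lemma to the Theorem

**Lemma 3 (Moment Bound).** *If $\pi$ is a rounding of a randomized memoryless policy $\sigma$, then every MDP $M$ satisfies*
$$\mathbb E\bigl[\operatorname{reg}(M,\pi)^q\bigr]\le C\operatorname{reg}(M,\sigma).$$

*Proof.* Fix an outcome of $\pi$. It induces a Markov chain $P$ on $Z=S\times\mathbb Z_p$ whose cycle lengths are multiples of $p$. Let $\delta(s,j)=\Delta(s,\pi(s,j))$, and let $c(s,j)\in[0,1]$ be the normalized regret of $\pi$ when started in state $s$ at phase $j$. By (1), $c=\delta+\gamma Pc$. Jensen's inequality and Lemma 1 give
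$$\operatorname{reg}(M,\pi)^q\le\sum_s\mu(s)\,c(s,0)^q\le C\sum_s\mu(s)\,y(s,0).$$
The last sum equals
$$\sum_{t\ge0}\ \sum_{s_0,\dots,s_t}\gamma^t\mu(s_0)\Bigl(\prod_{i<t}T\bigl(s_{i+1}\mid s_i,\pi(z_i)\bigr)\Bigr)\Delta\bigl(s_t,\pi(z_t)\bigr),$$
restricted to sequences for which the pairs $z_i=(s_i,i\bmod p)$ are distinct.

Within each term, the factors depend on different independent draws. Taking the expectation therefore replaces each factor by its average under $\sigma$. All terms are nonnegative, so dropping the restriction can only increase the result. By (1), the unrestricted sum is $\operatorname{reg}(M,\sigma)$. ∎

*Proof of Theorem 1.* Let $\sigma_1,\dots,\sigma_k$ attain $\rho_k$, and draw $m$ independent roundings of each. Take any $\tau>0$ with $\tau^q>Cn^{1/m}\rho_k$. Every $M\in\mathcal M$ has some $\sigma_j$ with regret at most $\rho_k$. By Lemma 3 and Markov's inequality, all $m$ roundings of this $\sigma_j$ have regret above $\tau$ in $M$ with probability at most $(C\rho_k/\tau^q)^m<1/n$. By a union bound, some outcome provides every MDP with a policy of regret at most $\tau$. Hence $D_{mk,p}\le\tau$. Taking the infimum over such $\tau$ proves the theorem. ∎

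## B Proof of Theorem 2

Let $Q$ be a prime, and set $\alpha=(1-q\lambda)/\Gamma$. Since $1<q<C$, we have $0<\alpha<1$. The identities $q\beta^{q-1}=C$ and $\beta=q\gamma^{p-1}/(q-1)$ give
$$1-\Gamma\alpha=q\lambda=\beta^{1-q},\qquad\gamma(1-\alpha)=\gamma^{1-p}(q-1)\lambda=\beta^{-q}.\tag{7}$$

**Construction.** An action is a pair consisting of a *label* in $\{1,\dots,k\}$ and a vector in $\mathbb F_Q^m$. The states are $s_0,\dots,s_L$, two absorbing states $\top$ and $\bot$, and $p-1$ auxiliary states for each $s_i$. The auxiliary states form a *round trip* that returns to $s_i$ after exactly $p$ steps, regardless of the actions taken on the way. For $p=1$, the round trip is a self-loop. The initial state is $s_0$.

There is one MDP for each tuple $(j,B_0,\dots,B_L)$, where $j$ is a label and each $B_i$ is an affine hyperplane of $\mathbb F_Q^m$. When $j\ge2$, all the $B_i$ must contain the origin.

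At $s_0$, an action whose label is not $j$ leads to $\bot$. Apart from this rule, labels are ignored, and an action with vector $v$ at $s_i$ has the following effect:

- If $v\notin B_i$, it leads to $\top$.
- If $v\in B_i$ and $i<L$, it starts the round trip with probability $\alpha$, and otherwise leads to $s_{i+1}$.
- If $v\in B_L$ and $i=L$, it starts the round trip with probability 1.

Steps into or within $\bot$ earn 0, as do the $p$ steps of the round trip at $s_L$. All other steps earn 1. In each MDP some action leads directly from $s_0$ to $\top$. Regret is therefore $(1-\gamma)$ times the expected discounted number of steps that earn 0.

**Deterministic Policies.** State $s_i$ is visited only at times congruent to $i$ modulo $p$. A deterministic $p$-periodic policy thus uses a single action there. Call the label it uses at $s_0$ its label.

Consider any $mk$ such policies. Either at most $m$ of them have label $j=1$, or at most $m-1$ of them have some label $j\ge2$. Any $m$ points of $\mathbb F_Q^m$ lie in an affine hyperplane, and any $m-1$ points lie in a hyperplane through the origin. Hence there is an MDP $(j,B_0,\dots,B_L)$ in which every given policy with label $j$ chooses a vector in $B_i$ at every $s_i$.

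These policies earn nothing once they reach $s_L$. Summing over the number of round trips at each earlier state and using (7), their regret is
$$\Bigl(\frac{\gamma(1-\alpha)}{1-\Gamma\alpha}\Bigr)^L=\beta^{-L}=\tau .$$
Policies with other labels have regret 1. Thus $D_{mk,p}\ge\tau$.

**Randomized Policies.** Let $\sigma_j$ always use label $j$ and a uniformly random vector. This vector lies in a given hyperplane with probability $1/Q$. In every MDP with label $j$, the regret of $\sigma_j$ is
$$\Bigl(\frac{\gamma(1-\alpha)/Q}{1-\Gamma\alpha/Q}\Bigr)^L\cdot\frac{\lambda/Q}{1-\Gamma/Q}\le\frac{\lambda\,\tau^q}{(Q-1)^{L+1}} .$$
This is an upper bound on $\rho_k$.

**Number of MDPs.** There are $N=Q(Q^m-1)/(Q-1)$ affine hyperplanes, of which $N/Q$ contain the origin. Therefore
$$n=N^{L+1}\bigl(1+(k-1)Q^{-(L+1)}\bigr).$$
Since $N^{1/m}\le Q^2/(Q-1)$,
$$C\,n^{1/m}\rho_k\le\tau^q\Bigl(\frac Q{Q-1}\Bigr)^{2L+2}\Bigl(1+\frac{k-1}Q\Bigr).$$
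As $Q\to\infty$, the right side tends to $\tau^q$, and $n\to\infty$. ∎

## C Proof of Theorem 3

**Construction.** Let $d=\lceil\log_2n\rceil$, and index the MDPs by $n$ distinct vectors $v\in\mathbb F_2^d$. For each $z\in\mathbb F_2^d$, create a triangular grid with states $(z,t,i)$, where $0\le i\le t\le L$. Add one absorbing state $\top$. Since $2^d\le2n-2$, there are at most $n(L+1)(L+2)$ states. The initial state is $(z,0,0)$ for a uniformly random $z$.

The actions are 0 and 1. For $t<L$, the *target* of action $a$ at $(z,t,i)$ is $(z,t+1,i+a)$. In grid $z$ of MDP $v$, the action $\langle v,z\rangle\in\{0,1\}$ is *fast* and the other action is *slow*:

- The fast action reaches its target with probability $1/(2-\gamma)$, and otherwise leads to $\top$.
- The slow action reaches its target with probability $1/2$, and otherwise stays in place.

The endpoints $(z,L,i)$ are absorbing. Every route to this endpoint advances $i$ times by action 1 and $L-i$ times by action 0. The endpoint is *bad* in MDP $v$ if at most $L/2$ of these advances are by the fast action. Steps from a bad endpoint earn 0, and all other steps earn 1.

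Always choosing the fast action avoids all bad endpoints. The regret of a policy is therefore the expected value of $\gamma^{\text{arrival time}}$ at a bad endpoint, counted as 0 if none is reached.

**Deterministic Policies.** When one action is played repeatedly at a state, the discounted weight of reaching its target is $\gamma/(2-\gamma)=\kappa$ if the action is fast. If it is slow, the weight is $(\gamma/2)/(1-\gamma/2)=\kappa$ as well.

In each grid, a deterministic memoryless policy thus reaches one endpoint, with discounted weight $\kappa^L$. This endpoint is the same in all MDPs. The policy's regret is $\kappa^L$ times the fraction of grids in which its endpoint is bad. In particular, $D_1\le\kappa^L$.

Given $n-1$ policies, assign each MDP to its best one. Two MDPs $v\ne v'$ receive the same policy. They have different fast actions in exactly half of the grids. In each of those grids, every endpoint is bad for at least one of the two. The two regrets therefore sum to at least $\kappa^L/2$, and so $D_{n-1}\ge\kappa^L/4$.

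**A Randomized Policy.** Choose each action with probability $1/2$. At each step from a state with $t<L$, the process stays in place with probability $1/4$. Let $\theta=2/(4-\gamma)>1/2$. The discounted weights of advancing by the fast and the slow action are, respectively,
$$\frac{\gamma/(2(2-\gamma))}{1-\gamma/4}=\kappa\theta\qquad\text{and}\qquad\frac{\gamma/4}{1-\gamma/4}=\kappa(1-\theta).$$
A route with at most $L/2$ fast advances has weight at most $\kappa^L(\theta(1-\theta))^{L/2}$. Each grid has $2^L$ routes. Consequently,
$$\rho_1\le\kappa^L\bigl(4\theta(1-\theta)\bigr)^{L/2}=\kappa^L\Bigl(1-\frac{\gamma^2}{(4-\gamma)^2}\Bigr)^{L/2}=\kappa^{q_0L}.$$
∎
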